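\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pad}{\Pi_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}

\title{A Direct Proof of the Minimax Theorem for Robust Portfolio
Optimization with Unbounded Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Merton problem with logarithmic utility in which the drift is
an Ornstein--Uhlenbeck process, the variance is a GARCH diffusion, and the
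mean reversion parameters of both are uncertain. U\u{g}urlu derived the
minimax theorem for this problem from Sion's theorem, through a sequence of
compactness and continuity lemmas. We prove it from one pathwise bound and a
completion of the square. The proof uses no abstract minimax theorem, no
compactness, and no topology on priors or strategies.
\end{abstract}

\noindent\emph{Mathematics Subject Classification:} 91G10; 93E20; 49J35\\
\noindent\emph{Keywords:} Merton problem; Knightian uncertainty; Minimax theorem

\section{Introduction}

In the portfolio problem of Merton \cite{Me}, the investor knows the law of
the risky asset. If she knows only a family of candidate laws, she may follow
\cite{GS} and maximize her worst expected utility. A minimax theorem says
that the maximization and the minimization can be interchanged, so that the
robust value is an infimum of classical values.

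For dominated priors, such theorems are obtained by convex duality in
\cite{Qu,SW}. Among the works that also allow uncertain volatility,
\cite{DK} treats bounded utility functions; \cite{TTU} randomizes the
coefficients of a diffusion to obtain a saddle point; \cite{NN} treats
uncertain L\'evy triplets; \cite{U2} treats time dependent compact sets of
coefficients; and \cite{BKN} develops a duality theory that includes the
logarithm.

Our subject is the main theorem of U\u{g}urlu \cite[Theorem 2.1]{U}, in which
drift and volatility are both unbounded. The argument there equips the priors
with the weak topology and, after moment estimates, uses five lemmas to check
the hypotheses of Sion's theorem \cite{Si}. One could instead place the
compactness on the side of the strategies and quote Fan's theorem \cite{Fa}.
That would still call for weak compactness, weak semicontinuity and an
abstract minimax theorem, on top of the elementary estimates below.

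We show that the elementary estimates suffice. The Merton strategy of a prior
$Q$ loses only $O(\eps^2)$ against the optimum when $Q$ is mixed with a
proportion $\eps$ of any other prior, and this forces the minimax gap to be
$O(\eps)$. The device is borrowed from convex optimization. Our inequality
\eqref{key} is the one-step estimate of the Frank--Wolfe method \cite{FW,Ja},
used to bound a duality gap as in \cite[Theorem 2]{LJ}. Variation along a
segment also underlies Nikaid\^o's proof of the minimax theorem \cite{Ni,Ca},
which starts from an exact minimizer supplied by compactness. Our
contribution is to observe that in the present model the $O(\eps^2)$ bound is
uniform over all priors, so that no minimizer is needed. None of the cited
results is used in the proof.

Section 2 sets up the model and proves the theorem. Section 3, on which the
proof does not depend, constructs the optimal strategy. Section 4 concludes.

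\section{Model Dynamics and the Minimax Theorem}

\subsection{Framework}

Let $W=(W^S,W^\mu,W^\sigma)$ be the coordinate process on
$\Omega=C_0([0,T];\mathbb{R}^3)$, with filtration $(\F_s)$. Under $\bbP_0$ it
is a Brownian motion with standard components and any fixed correlation
matrix. Put $\|W\|=\sup_{s\le T}|W_s|$.

Fix a time $t\in[0,T)$, for instance one of the revision dates $t_i$ of
\cite{U}, and a history of $W$ up to $t$. Let $\bbP_t$ be the regular
conditional probability that continues this history by an independent
Brownian motion, and let $\E_t$ be its expectation. By the reflection
principle $\|W\|$ has Gaussian tails under $\bbP_t$, so
\begin{equation}\label{tails}
\E_t\big[e^{p\|W\|}\big]<\infty\qquad\text{for all }p>0 .
\end{equation}

\subsection{Model Dynamics}

The market has a bond with interest rate $r>0$ and a stock $S$ with drift
$\mu$ and variance $\nu$, where
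\begin{align*}
dS_s&=S_s\big(\mu_s\,ds+\sqrt{\nu_s}\,dW^S_s\big),\\
d\mu_s&=\theta^\mu_s(\eta^\mu_s-\mu_s)\,ds+\sigma^\mu\,dW^\mu_s,\\
d\nu_s&=\theta^\sigma_s(\eta^\sigma_s-\nu_s)\,ds+\xi\nu_s\,dW^\sigma_s .
\end{align*}
The constants $S_0,\nu_0,\sigma^\mu,\xi>0$ and $\mu_0\in\mathbb{R}$ are
given. Variation of constants, applied to $\mu-\sigma^\mu W^\mu$ and to
$\nu$, solves the last two equations path by path:
\begin{align}
\mu_s&=\sigma^\mu W^\mu_s+\mu_0D_{0,s}
 +\int_0^s D_{u,s}\,\theta^\mu_u(\eta^\mu_u-\sigma^\mu W^\mu_u)\,du,
 \label{mu}\\
\nu_s&=\nu_0\Phi_{0,s}
 +\int_0^s\Phi_{u,s}\,\theta^\sigma_u\eta^\sigma_u\,du, \label{nu}
\end{align}
where
\[
D_{u,s}=e^{-\int_u^s\theta^\mu_v\,dv},\qquad
\Phi_{u,s}=e^{-\int_u^s(\theta^\sigma_v+\xi^2/2)\,dv
 +\xi(W^\sigma_s-W^\sigma_u)} .
\]

\subsection{Model Uncertainty}

The unknown parameter is
$\gamma=(\theta^\mu,\theta^\sigma,\eta^\mu,\eta^\sigma)$. It ranges over a
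nonempty set $\Gamma$ of measurable functions $[0,T]\to[0,M]^4$, where
$M<\infty$. This includes the uniformly bounded families of positive
piecewise constant functions considered in \cite{U}. We write
$S^\gamma,\mu^\gamma,\nu^\gamma$ for the processes with parameter $\gamma$.
A single random variable bounds the coefficients of all these models.

\begin{lemma}\label{lem}
There is a random variable $H\ge1$, with $\E_t[H^p]<\infty$ for all $p>0$,
such that for all $\gamma\in\Gamma$ and $s\le T$,
\[
|\mu^\gamma_s-r|\le H,\qquad H^{-1}\le\nu^\gamma_s\le H .
\]
\end{lemma}

\begin{proof}
We have $0<D_{u,s}\le1$ and
$e^{-(M+\xi^2/2)T-2\xi\|W\|}\le\Phi_{u,s}\le e^{2\xi\|W\|}$, and the integral
in \eqref{nu} is nonnegative. So \eqref{mu} and \eqref{nu} give
\begin{gather*}
|\mu^\gamma_s-r|\le r+|\mu_0|+M^2T+(1+MT)\sigma^\mu\|W\|,\\
\nu_0\,e^{-(M+\xi^2/2)T-2\xi\|W\|}\le\nu^\gamma_s
 \le(\nu_0+M^2T)\,e^{2\xi\|W\|}.
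\end{gather*}
Take $H=ce^{c\|W\|}$ with a large constant $c$, and use \eqref{tails}.
\end{proof}

\subsection{Alternative Models}

Let $\Q=\{Q_\gamma:\gamma\in\Gamma\}$ be the family of these models on
$[t,T]$, labelled by their parameters. Its convex hull $\Q^c$ consists of the
finite mixtures $Q=\sum_j\alpha_jQ_{\gamma_j}$, with $\alpha_j\ge0$ and
$\sum_j\alpha_j=1$. For such a mixture put
\[
b^Q=\sum_j\alpha_j(\mu^{\gamma_j}-r),\qquad
\nu^Q=\sum_j\alpha_j\nu^{\gamma_j},\qquad
\pi^Q=\frac{b^Q}{\nu^Q}.
\]
The processes $b^Q$ and $\nu^Q$ are affine in $Q$. Averaging preserves the
bounds of Lemma \ref{lem}, so for every $Q\in\Q^c$,
\begin{equation}\label{bounds}
|b^Q|\le H,\qquad H^{-1}\le\nu^Q\le H,\qquad|\pi^Q|\le H^2 .
\end{equation}

\subsection{Financial Scenario}

The investor has wealth $x>0$ at time $t$ and keeps a fraction $\pi_s$ of her
wealth in the stock. We use the admissibility condition of
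\cite[Definition 2.1]{U}.

\begin{definition}
The set $\Pad$ consists of the progressively measurable processes $\pi$ with
$\E_t\int_t^T\pi_s^4\,ds<\infty$.
\end{definition}

By \eqref{bounds}, every $\pi^Q$ is admissible. In the model $\gamma$, the
wealth generated by $\pi\in\Pad$ is a stochastic exponential, hence positive.
With $a=\log x+r(T-t)$,
\[
\log X^{\pi,\gamma}_T
=a+\int_t^T\Big(\pi_s(\mu^\gamma_s-r)-\tfrac12\pi_s^2\nu^\gamma_s\Big)ds
 +\int_t^T\pi_s\sqrt{\nu^\gamma_s}\,dW^S_s .
\]
Since $|\pi(\mu^\gamma-r)|\le\pi^2+H^2$ and $\pi^2\nu^\gamma\le\pi^4+H^2$,
all terms are integrable and the stochastic integral has mean zero.

\subsection{Investor's Problem}

As in the proof of \cite[Theorem 2.1]{U}, the expected utility of $\pi$ under
$Q=\sum_j\alpha_jQ_{\gamma_j}$ is
\[
J(\pi,Q):=\sum_j\alpha_j\,\E_t\big[\log X_T^{\pi,\gamma_j}\big]
=a+\E_t\int_t^T\Big(\pi_sb^Q_s-\tfrac12\pi_s^2\nu^Q_s\Big)ds .
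\]
It is affine in $Q$. We first solve the problem for a fixed prior. Put
\[
F(Q):=a+\E_t\int_t^T\frac{(b^Q_s)^2}{2\nu^Q_s}\,ds ,
\]
which is finite by \eqref{bounds}. Completing the square gives, for every
$\pi\in\Pad$,
\begin{equation}\label{square}
F(Q)=J(\pi,Q)+\E_t\int_t^T\frac{(b^Q_s-\pi_s\nu^Q_s)^2}{2\nu^Q_s}\,ds .
\end{equation}
Thus $\sup_{\pi\in\Pad}J(\pi,Q)=J(\pi^Q,Q)=F(Q)$, which is Merton's solution.
We can now prove the main result.

\begin{theorem}[{\cite[Theorem 2.1]{U}}]\label{main}
We have
\[
\sup_{\pi\in\Pad}\,\inf_{Q\in\Q^c}J(\pi,Q)
=\inf_{Q\in\Q^c}\,\sup_{\pi\in\Pad}J(\pi,Q).
\]
\end{theorem}

\begin{proof}
Call the left side $\Vl$ and the right side $\Vu=\inf_QF(Q)$. As always
$\Vl\le\Vu$. Both are finite, because $J(0,\cdot)=a$ and $F<\infty$.

Let $P,Q\in\Q^c$ and $0<\eps<1$, and put $R=(1-\eps)Q+\eps P\in\Q^c$. Since
$b^Q-\pi^Q\nu^Q=0$, the bounds \eqref{bounds} give
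\[
|b^R-\pi^Q\nu^R|=\eps\,|b^P-\pi^Q\nu^P|\le2\eps H^3,
\qquad \nu^R\ge H^{-1}.
\]
Apply \eqref{square} to the prior $R$ and the strategy $\pi^Q$. With
$C=2T\,\E_t[H^7]$, we get
\begin{equation}\label{key}
\Vu\le F(R)\le J(\pi^Q,R)+C\eps^2
=(1-\eps)F(Q)+\eps J(\pi^Q,P)+C\eps^2 .
\end{equation}
Take the infimum over $P$, using $\inf_PJ(\pi^Q,P)\le\Vl$, and then the
infimum over $Q$. This yields
\[
\Vu\le(1-\eps)\Vu+\eps\Vl+C\eps^2 ,
\]
that is, $\Vu\le\Vl+C\eps$. Let $\eps\downarrow0$.
\end{proof}

\begin{remark}
Instead of fixing a history, one may read $\E_t$ as
$\E^{\bbP_0}[\,\cdot\,|\F_t]$, require admissibility almost surely, and take
essential suprema and infima. The proof is the same. Now $C$ is an almost
surely finite random variable, \eqref{key} holds almost surely for each
$P,Q,\eps$, and we take $\eps=1/n$. The identity then holds $\bbP_0$-a.s.
\end{remark}

\section{The Optimal Strategy of the Investor}

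Since $J$ is affine in the prior, the worst expected utility
$G(\pi):=\inf_{Q\in\Q}J(\pi,Q)$ is unchanged when $\Q$ is replaced by $\Q^c$.
By Theorem \ref{main}, the robust value is therefore
\begin{equation}\label{value}
V:=\sup_{\pi\in\Pad}G(\pi)
=\log x+r(T-t)+\inf_{Q\in\Q^c}\E_t\int_t^T\frac{(b^Q_s)^2}{2\nu^Q_s}\,ds .
\end{equation}
The same estimates show that the supremum is attained, by a limit of Merton
strategies.

\begin{corollary}
There is $\pi^*\in\Pad$ with $G(\pi^*)=V$. It is unique up to
$ds\otimes\bbP_t$-null sets, and for every $Q\in\Q^c$,
\[
\E_t\int_t^T\frac{(\pi^*_s-\pi^Q_s)^2}{2H}\,ds\le F(Q)-V .
\]
\end{corollary}

\begin{proof}
Write $\|\pi\|_H^2=\E_t\int_t^T\pi_s^2/(2H)\,ds$. The integrand in
\eqref{square} equals $\frac12\nu^Q(\pi-\pi^Q)^2$, so
\begin{equation}\label{dist}
\|\pi-\pi^Q\|_H^2\le F(Q)-G(\pi),\qquad \pi\in\Pad,\ Q\in\Q^c .
\end{equation}
For $n\ge2$ choose $Q_n$ with $F(Q_n)\le V+n^{-2}$. Then \eqref{key} with
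$\eps=1/n$ gives $G(\pi^{Q_n})\ge V-(1+C)/n$. By \eqref{dist}, the sequence
$(\pi^{Q_n})$ is Cauchy for $\|\cdot\|_H$. A subsequence converges almost
everywhere to a progressively measurable $\pi^*$ with $|\pi^*|\le H^2$, so
$\pi^*\in\Pad$. Dominated convergence gives $J(\pi^*,P)\ge V$ for every
$P\in\Q$, whence $G(\pi^*)=V$. Finally, \eqref{dist} shows that every optimal
strategy satisfies the stated bound, and so equals the limit of
$(\pi^{Q_n})$.
\end{proof}

Section 3 of \cite{U} goes on to replace $\Q^c$ by $\Q$ in \eqref{value} and
to place the worst parameters at endpoints of their ranges. These assertions
are separate from the minimax theorem. The next two remarks explain why we
do not reproduce them as stated.

\begin{remark}
Let $t=0$ and $\mu_0=r$, and let the components of $W$ be independent. For
$|\delta|\le r/2$, let $\gamma_\delta$ be given by
$\theta^\mu=\theta^\sigma=\eta^\sigma=1$ and $\eta^\mu=r+\delta$. Then
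$\mu_s-r=\delta(1-e^{-s})+Z_s$, where $Z$ is centered and independent of
$\nu$, and neither $Z$ nor $\nu$ depends on $\delta$. Hence
\[
F(Q_{\gamma_\delta})=F(Q_{\gamma_0})+\kappa\delta^2,\qquad
\kappa=\tfrac12\int_0^T(1-e^{-s})^2\,\E_0[\nu_s^{-1}]\,ds>0 .
\]
If $\Gamma=\{\gamma_{-r/2},\gamma_{r/2}\}$, the equal mixture of the two
models has the coefficients of $\gamma_0$, so $V<\inf_{\Q}F$. The convex hull
therefore cannot be dropped in general; compare the randomization in
\cite{TTU}. If $\Gamma=\{\gamma_\delta:|\delta|\le r/2\}$, the only minimizer
of $F$ over $\Q$ is the midpoint $\delta=0$. So a worst deterministic
parameter need not be an endpoint.
\end{remark}

\begin{remark}
The convex hull can be dropped if a strategy is instead a feedback rule, that
is, a nonanticipative functional of $(S,\mu,\nu)$ which gives an admissible
process in each model. By \eqref{square}, the single rule $(\mu_s-r)/\nu_s$
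is then optimal in every model, and hence under every mixture. So the minimax
identity holds in this formulation too, over $\Q$ as well as over $\Q^c$, and
both sides equal $\inf_{\gamma\in\Gamma}F(Q_\gamma)$.
\end{remark}

\section{Conclusion}

We have proved the minimax theorem of \cite{U} by testing the Merton strategy
of one prior against a nearby mixture. The Ornstein--Uhlenbeck and GARCH
dynamics enter only through Lemma \ref{lem}. The theorem and the existence of
a unique optimal strategy therefore hold for every family of progressively
measurable drifts and variances that admits such a bound.

\end{document}
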